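\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\renewcommand{\Pr}{\operatorname{Pr}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{propone}{Proposition 1}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The List Matching Lemma from a Single Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the \emph{list matching lemma} of \citet{rowan25}, which bounds the probability that a Gumbel-max sample from one distribution appears among $K$ coupled samples from another.
The proof takes one of the shared exponential random numbers and spreads its value over the whole array.
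This linear map preserves the sum of the array, and therefore its density.
It produces a match on every input, and its determinant is the quantity that appears in the bound.
Both inequalities of the lemma and the marginal law of the target sample follow, with no exponential race, no Poisson process and no integral to evaluate.
We also recover the conditional version of the lemma and identify all cases in which the unconditional bound is exact.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In coordinated sampling, two parties use common randomness to make their samples agree as often as they can.
Suppose that Alice knows a distribution $p$, Bob knows a distribution $q$, and they cannot communicate.
When each draws one sample by applying the Gumbel-max trick to the same random numbers, the probability of agreement is known exactly \cite{moulton18,lorberbom21,daliri25}.
\citet{rowan25} let Alice draw $K$ independent samples and count a match whenever her list contains Bob's sample.
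Their main theorem, the list matching lemma (LML), bounds the probability of a match under a scheme called Gumbel-max list sampling (GLS).
It is the basis of their guarantees for speculative decoding and for lossy compression.

Existing proofs treat the shared random numbers as competing exponential clocks and calculate which one rings first.
In this paper we use a single property of these numbers: their joint density depends only on their sum.
Consequently, if a sum-preserving linear map sends the sample space into itself, its image has probability equal to the absolute value of its determinant.
The denominator in the LML tells us which map to take.
Our contributions are the following:
\begin{enumerate}
    \item We prove both inequalities of the LML, for all $p$, $q$ and $K$, by one linear change of variables. Bob's marginal is a special case of the same calculation.
    \item We show that the calculation also gives the conditional LML used for compression with side information, so that no second analysis is needed.
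    \item We determine when the unconditional bound is an equality, completing the three cases given in \cite{rowan25}.
\end{enumerate}

\section{Related work}\label{sec:related}
\paragraph{List matching.}
The original proof \cite[Appendices~A.1 and~A.2]{rowan25} enlarges the alphabet to $KN$ symbols and reduces by symmetry to one event, on which the same random number wins for both parties.
It evaluates this event by an exponential race and obtains Bob's marginal from another race.
We keep its choice of events and replace the way they are evaluated.
The same authors later proved a Poisson analogue of inequality \eqref{eq:conditional} below for general alphabets \cite[Lemma~1]{rowan26}, adapting the Poisson matching lemma of \citet{li21}.
Table~\ref{tab:comparison} lists what each argument uses.
\citet{liu26} bound the acceptance probability of a different list sampler, built from the first $K$ points of one Poisson process; that bound is not a statement about GLS.

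\paragraph{Single-sample couplings and their geometry.}
The exact matching probability for $K=1$ was derived by \citet{moulton18}, and again by \citet{lorberbom21} and \citet{daliri25}.
These derivations merge the two parties' conditions by taking a coordinatewise maximum of weights, as we do, and then invoke the exponential race or the Gumbel-max trick.
Their formula for an individual symbol, applied to the enlarged alphabet, implies the LML; written out in full, this is the proof in \cite{rowan25}.
Closest in spirit to our argument is the interpretation in \cite[Section~III]{moulton18}, where normalized exponentials form a uniform point of a simplex and probabilities become volumes of smaller simplices.
The same picture underlies the geometric rounding of \citet{ge11}.
Our determinant is the algebraic form of such a volume ratio.
We work with the unnormalized array, so we do not need the passage to a uniform point either.

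\begin{table}[t]
\centering
\small
\begin{tabular}{@{}p{0.17\linewidth}p{0.16\linewidth}p{0.59\linewidth}@{}}
\toprule
Proof & Gives & Ingredients \\
\midrule
Race \cite{rowan25} & \eqref{eq:unconditional} and \eqref{eq:conditional} & Augmented target distribution and symmetry; law of a minimum of exponentials; probability that one exponential beats an independent one; a separate race for the marginal \\[0.5ex]
Poisson \cite{rowan26} & analogue of \eqref{eq:conditional} & Symmetry; mapping and thinning theorems; law of the process after its first arrival; a void probability; an integral over the arrival time \\[0.5ex]
This paper & \eqref{eq:unconditional} and \eqref{eq:conditional} & One sum-preserving triangular change of variables \\
\bottomrule
\end{tabular}
\caption{Proofs of the list matching lemma.}
\label{tab:comparison}
\end{table}

\section{Gumbel-max list sampling as a change of variables}\label{sec:gls}
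The whole idea can be seen with two symbols and two proposals.
Take $q=(\frac12,\frac12)$ and $p=(\frac14,\frac34)$, and arrange four independent $\operatorname{Exp}(1)$ numbers in a table with one row per proposal and one column per symbol.
Under GLS, Bob outputs the column of the smallest entry.
A row of Alice's outputs symbol $1$ when its second entry is more than three times its first.
Now consider the map
\[
    \begin{pmatrix} x & y \\ z & u \end{pmatrix}
    \longmapsto
    \begin{pmatrix} x/6 & y+3x/6 \\ z+x/6 & u+x/6 \end{pmatrix},
\]
which spreads $x$ over the table in the proportions $1:3:1:1$.
It sends the positive tables onto exactly those in which the top-left entry wins both for Bob and for Alice's first row.
The total is unchanged, so the density is unchanged, while volumes shrink by a factor of $6$.
The event therefore has probability $1/6$.

In general, let $p$ and $q$ be distributions on $\{1,\ldots,N\}$, and let $S=(S_i^{(k)})$ be a table of i.i.d.\ $\operatorname{Exp}(1)$ variables with rows $1\le k\le K$ and columns $1\le i\le N$.
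With the convention $x/0=+\infty$ for $x>0$, GLS \cite{rowan25} consists of two rules.
\begin{enumerate}
    \item Bob outputs $Y=\argmin_{i}\min_{k} S_i^{(k)}/q_i$.
    \item For each row $k$, Alice outputs $X^{(k)}=\argmin_{i} S_i^{(k)}/p_i$.
\end{enumerate}
The table $S$ has density $e^{-\sigma(s)}$ on the orthant $\mathcal O=(0,\infty)^{K\times N}$, where $\sigma(s)$ is the sum of the entries of $s$.
Ties for a minimum lie on finitely many hyperplanes and have probability zero.

For $p_jq_j>0$, let $E_{j,k}$ be the set of tables $s\in\mathcal O$ in which the cell $(j,k)$ wins for both parties.
That is, this cell is the unique minimizer of $s_i^{(l)}/q_i$ over the whole table and of $s_i^{(k)}/p_i$ over row $k$.
Also put
\[
    D_j=\sum_{i=1}^{N}\left[\max\left\{\frac{q_i}{q_j},\frac{p_i}{p_j}\right\}+(K-1)\frac{q_i}{q_j}\right].
\]
Our one calculation is the general form of the example, and it is carried out in Appendix~\ref{app:prop}.

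\begin{proposition}\label{prop:determinant}
If $p_jq_j>0$, then $\Pr[S\in E_{j,k}]=1/D_j$ for every $k$.
Moreover, $\Pr[Y=j]=q_j$ for every $j$.
\end{proposition}

The second claim, applied to a single row with $p$ in place of $q$, also shows that each $X^{(k)}$ has law $p$.
Summing the first claim over the cells gives the LML, as shown in Appendix~\ref{app:lml}.

\begin{theorem}[List matching lemma, {\cite[Theorem~1]{rowan25}}]\label{thm:lml}
Under GLS,
\begin{equation}\label{eq:unconditional}
    \Pr[Y\in\{X^{(1)},\ldots,X^{(K)}\}]\ge\sum_{j=1}^{N}\frac{K}{\sum_{i=1}^{N}[\max\{q_i/q_j,p_i/p_j\}+(K-1)q_i/q_j]},
\end{equation}
and for every $j$ with $q_j>0$,
\begin{equation}\label{eq:conditional}
    \Pr[Y\in\{X^{(1)},\ldots,X^{(K)}\}\mid Y=j]\ge\left(1+\frac{q_j}{Kp_j}\right)^{-1}.
\end{equation}
\end{theorem}

A summand of \eqref{eq:unconditional} with $p_jq_j=0$ is read as zero.
This is its limiting value, since $K/D_j\le\min\{q_j,Kp_j\}$.
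Likewise, the right side of \eqref{eq:conditional} is zero when $p_j=0$.

\begin{remark}\label{rem:equality}
Equality holds in \eqref{eq:unconditional} if and only if $K=1$, or $p$ and $q$ have disjoint supports, or $p$ is $q$ conditioned on a subset of the alphabet.
This includes the cases in \cite[Remark~1]{rowan25}, which are $K=1$, $p=q$ and $p$ a point mass.
See Appendix~\ref{app:equality}.
\end{remark}

\section{Application to matching with side information}\label{sec:side}
\subsection{Problem setup and matching bound}\label{sec:setup}
In the compression scheme of \cite{rowan25}, Bob becomes an encoder who observes a source $A$, and row $k$ belongs to a decoder who observes $Z_k$.
Given families of distributions $q(a)$ and $p(z)$ on $\{1,\ldots,N\}$, the samples are produced in three steps.
\begin{enumerate}
    \item The source $A$ is drawn independently of $S$, and $Y=\argmin_i\min_k S_i^{(k)}/q_i(A)$.
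    \item The observations $Z_1^K=(Z_1,\ldots,Z_K)$ are drawn conditionally independently of $S$ given $(Y,A)$.
    \item Decoder $k$ outputs $X^{(k)}=\argmin_i S_i^{(k)}/p_i(Z_k)$.
\end{enumerate}
The set $E_{j,k}$ involves the proposal distribution of row $k$ alone.
Proposition~\ref{prop:determinant} therefore applies unchanged when the rows use different distributions, and Appendix~\ref{app:conditional} deduces the following from it.

\begin{theorem}[Conditional LML, {\cite[Theorem~2]{rowan25}}]\label{thm:conditional}
For almost every value $(j,a,z_1^K)$ of $(Y,A,Z_1^K)$,
\begin{equation}\label{eq:side}
    \Pr[Y\in\{X^{(1)},\ldots,X^{(K)}\}\mid Y=j,\ A=a,\ Z_1^K=z_1^K]\ge\sum_{k=1}^{K}\left(K+\frac{q_j(a)}{p_j(z_k)}\right)^{-1}.
\end{equation}
\end{theorem}

\subsection{Limitations}
We simplify the proofs of these bounds and do not improve the bounds themselves.
Like the original argument, ours counts only matches made by the row that contains Bob's winning cell.
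The determinant also requires a finite alphabet.
That is the setting of the LML, but the Poisson method of \cite{li21,rowan26} covers general alphabets as well.

\section{Conclusion}
We showed that each summand in the list matching lemma is $K$ times the determinant of a map that spreads one shared random number over the array.
This fact gives the two matching bounds, the marginals of GLS and the version with side information.
A natural next question is whether other sum-preserving maps can account as simply for the matches made by the remaining rows.

\begin{thebibliography}{8}

\bibitem[Daliri et~al.(2025)]{daliri25}
M.~Daliri, C.~Musco, and A.~T. Suresh.
Coupling without communication and drafter-invariant speculative decoding.
In \emph{IEEE International Symposium on Information Theory}, 2025. arXiv:2408.07978.

\bibitem[Ge et~al.(2011)]{ge11}
D.~Ge, S.~He, Y.~Ye, and J.~Zhang.
Geometric rounding: a dependent randomized rounding scheme.
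\emph{Journal of Combinatorial Optimization}, 22, 2011.

\bibitem[Li and Anantharam(2021)]{li21}
C.~T. Li and V.~Anantharam.
A unified framework for one-shot achievability via the Poisson matching lemma.
\emph{IEEE Transactions on Information Theory}, 67(5):2624--2651, 2021. arXiv:1812.03616.

\bibitem[Liu et~al.(2026)]{liu26}
Y.~Liu, S.~Wan, Z.~Gao, and D.~G\"und\"uz.
Watermarkable multi-draft speculative sampling via Poisson processes.
arXiv:2609.21858, 2026.

\bibitem[Lorberbom et~al.(2021)]{lorberbom21}
G.~Lorberbom, D.~D. Johnson, C.~J. Maddison, D.~Tarlow, and T.~Hazan.
Learning generalized Gumbel-max causal mechanisms.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2111.06888.

\bibitem[Moulton and Jiang(2018)]{moulton18}
R.~Moulton and Y.~Jiang.
Maximally consistent sampling and the Jaccard index of probability distributions.
arXiv:1809.04052, 2018.

\bibitem[Rowan et~al.(2025)]{rowan25}
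J.~Rowan, B.~Phan, and A.~Khisti.
List-level distribution coupling with applications to speculative decoding and lossy compression.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2506.05632.

\bibitem[Rowan et~al.(2026)]{rowan26}
J.~Rowan, B.~Phan, and A.~Khisti.
One-shot broadcast joint source-channel coding with codebook diversity.
arXiv:2601.10648, 2026.

\end{thebibliography}

\appendix
\section{Proofs}
Appendices~\ref{app:prop} and~\ref{app:lml} make up the complete proof of the LML.
None of the proofs relies on a cited result.

\subsection{Proof of proposition \ref{prop:determinant}}\label{app:prop}
\begin{propone}
If $p_jq_j>0$, then $\Pr[S\in E_{j,k}]=1/D_j$ for every $k$.
Moreover, $\Pr[Y=j]=q_j$ for every $j$.
\end{propone}
\begin{proof}
Lay out the terms of $D_j$ as a table $w$, whose $i$th column holds $\max\{q_i/q_j,p_i/p_j\}$ in row $k$ and $q_i/q_j$ in every other row.
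Write $c$ for the cell $(j,k)$.
Then $w_c=1$ and $\sigma(w)=D_j$, and the definition of $E_{j,k}$ reads
\[
    E_{j,k}=\{s:\ s_c>0\text{ and }s_b>w_bs_c\text{ for every cell }b\ne c\}.
\]
Let $L$ spread the entry $s_c$ over the table in proportion to $w$:
\[
    (Ls)_c=s_c/D_j,\qquad (Ls)_b=s_b+w_bs_c/D_j\quad(b\ne c).
\]
This map is triangular with determinant $1/D_j$, it preserves $\sigma$, and $Ls\in E_{j,k}$ exactly when $s\in\mathcal O$.
Hence
\[
    \Pr[S\in E_{j,k}]=\int_{L\mathcal O}e^{-\sigma(s)}\,ds=\frac{1}{D_j}\int_{\mathcal O}e^{-\sigma(s)}\,ds=\frac{1}{D_j}.
\]

Since $Y$ does not depend on $p$, we may take $p=q$ for the second claim.
If $q_j>0$, then $D_j=K/q_j$ and, up to ties, $\{Y=j\}$ is the disjoint union of $E_{j,1},\ldots,E_{j,K}$, so it has probability $q_j$.
If $q_j=0$, then $j$ is never selected.
\end{proof}

\subsection{Proof of theorem \ref{thm:lml}}\label{app:lml}
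Write $M$ for the matching event $\{Y\in\{X^{(1)},\ldots,X^{(K)}\}\}$.
\begin{thmone}[List matching lemma]
We have $\Pr[M]\ge\sum_{j:\,p_jq_j>0}K/D_j$, and $\Pr[M\mid Y=j]\ge(1+q_j/(Kp_j))^{-1}$ whenever $q_j>0$.
\end{thmone}
\begin{proof}
Only symbols with $p_jq_j>0$ need to be considered.
The sets $E_{j,1},\ldots,E_{j,K}$ are disjoint, since they specify different winning cells for Bob, and on $E_{j,k}$ we have $Y=X^{(k)}=j$.
By Proposition~\ref{prop:determinant},
\[
    \Pr[M,\ Y=j]\ge K/D_j.
\]
Summing over $j$ gives \eqref{eq:unconditional}.
Bounding each maximum in $D_j$ by a sum gives
\begin{equation}\label{eq:denominator}
    D_j\le K/q_j+1/p_j,
\end{equation}
and dividing by $\Pr[Y=j]=q_j$ then gives \eqref{eq:conditional}.
\end{proof}

\subsection{Proof of theorem \ref{thm:conditional}}\label{app:conditional}
\begin{thmtwo}[Conditional LML]
In the setting of Section~\ref{sec:setup}, inequality \eqref{eq:side} holds for almost every value $(j,a,z_1^K)$ of $(Y,A,Z_1^K)$.
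\end{thmtwo}
\begin{proof}
We treat the observed values as parameters, as \citet{li21} do for their conditional lemma.
By step~2, the law of $S$ given $(Y,A,Z_1^K)=(j,a,z_1^K)$ is its law given $(Y,A)=(j,a)$.
By step~1, this is the original law of $S$ conditioned on the event $F$ that Bob's rule with target $q(a)$ returns $j$.
Proposition~\ref{prop:determinant} gives $\Pr[F]=q_j(a)$.

For each $k$ with $p_j(z_k)>0$, form $E_{j,k}$ from the distributions $q(a)$ and $p(z_k)$.
These sets are disjoint subsets of $F$, and decoder $k$ outputs $j$ on $E_{j,k}$.
By Proposition~\ref{prop:determinant} and \eqref{eq:denominator},
\[
    \Pr[S\in E_{j,k}\mid F]\ge\left(K+\frac{q_j(a)}{p_j(z_k)}\right)^{-1}.
\]
Sum over these $k$; the other terms of \eqref{eq:side} are zero.
\end{proof}

\subsection{Proof of remark \ref{rem:equality}}\label{app:equality}
Let $\kappa$ be the row of Bob's winning cell.
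By Proposition~\ref{prop:determinant}, the right side of \eqref{eq:unconditional} equals $\Pr[X^{(\kappa)}=Y]$.
Equality therefore holds if and only if the event $M\cap\{X^{(\kappa)}\ne Y\}$ has probability zero.

\paragraph{Sufficiency.}
This event is empty if $K=1$ or if the supports are disjoint.
Suppose instead that $p$ is $q$ conditioned on $B$, where $B$ is the support of $p$.
A match forces $Y\in B$.
Alice's scores are a fixed multiple of Bob's on $B$ and are infinite elsewhere, so Bob's winning cell also wins its row for Alice.

\paragraph{Necessity.}
Suppose that none of the three conditions holds.
Then there are symbols $i$ and $j$ with $p_jq_j>0$ and $q_i/q_j<p_i/p_j$.
Indeed, otherwise $p_i\le(p_j/q_j)q_i$ for every $i$ and every $j$ in the nonempty common support.
The support of $p$ would then lie inside that of $q$, and $p_i/q_i$ would be constant on it, which is the third condition.

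Since $K\ge2$, we may take a table with
\[
    s_j^{(1)}=1,\qquad q_i/q_j<s_i^{(1)}<p_i/p_j,\qquad s_j^{(2)}=2,
\]
and all other entries sufficiently large.
It gives $Y=j$, $\kappa=1$, $X^{(1)}=i\ne j$ and $X^{(2)}=j$.
These outcomes are decided by strict inequalities, so they persist on an open set of tables, which has positive probability. \qed

\end{document}
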